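\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dM}{\mathrm{d}_{\mathcal{M}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Contraction and Nash Bounds for Entropy-Regularized Mean-Field Games Through a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy regularization allows the equilibrium of a finite mean-field game to be computed by fixed-point iteration.
For agents with decoupled dynamics, Guan, Zhou, Pakniyat and Tsiotras proved that the equilibrium operator is a contraction at small inverse temperature $\beta$, and that its fixed point is an $\mathcal{O}(1/\sqrt N)$-Nash equilibrium of the $N$-agent game.
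We derive both results from one inequality between laws of trajectories, obtained from a telescoping sum.
No Lipschitz estimate for value functions, policies or forward propagation is needed.
The resulting contraction factor is linear in the horizon and does not involve the number of states, the number of actions or the reference policy.
The Nash error improves to $\mathcal{O}(1/N)$ for every fixed $\beta$.
Two examples show that the factor and the rate are optimal.
\end{abstract}

\section{Introduction}

Games with many interacting agents are rarely tractable as they stand.
Mean-field game (MFG) theory~\cite{huang,lasry} replaces them by a fixed-point problem, in which one agent responds optimally to a flow of population distributions and the response must reproduce that flow.
One then asks whether iterating the response finds the fixed point, and how well the resulting policy performs among finitely many agents.

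With finitely many states and actions, the optimal response can jump as the flow varies.
Regularization removes the jumps~\cite{anahtarci}, and Cui and Koeppl~\cite{cui} showed that a sufficiently strong entropy penalty makes the finite-horizon iteration contractive.
Guan et al.~\cite{guan} shortened the argument for decoupled dynamics and proved an $\mathcal{O}(1/\sqrt N)$ Nash bound for the regularized game.
More recently, Ayd{\i}n, Ba\c{s}ar and Saldi~\cite{abs} and Ayd{\i}n and Ba\c{s}ar~\cite{ab} obtained horizon-independent conditions from the spectral radius of a matrix of Lipschitz constants.
These contraction proofs follow a perturbation through three stages: backward in time from the flow to the $Q$-function, from the $Q$-function to the policy, and forward in time from the policy to the new flow.

We compare the laws of whole trajectories, which makes all three estimates unnecessary.
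The tools for this are known.
The suboptimality of a policy in an entropy-regularized Markov decision process (MDP) is a relative entropy; see, e.g.,~\cite{mei,sk}.
Moreno et al.~\cite{moreno} showed, through Pinsker's inequality, that the entropy penalty is strongly convex in the state-action distributions.
Their result is the closest precedent for our approach, and Guillou et al.~\cite{guillou} use the same geometry to analyze Mirror-Prox in monotone MFGs.
Adding two optimality inequalities is the classical way to show that a strongly concave problem has a Lipschitz maximizer~\cite{nesterov}.
Nash errors of order $1/N$ are known for linear-quadratic games~\cite{hy}, including entropy-regularized ones, where Liu~\cite{liu} also works with an exact value gap.

\textit{Contributions:}
We combine these ideas into a short, self-contained proof of both theorems of~\cite{guan}, under the same assumptions.
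One inequality (Lemma~\ref{lem:gap}) and one variance computation replace Lemmas~2--6 of that paper, two of which are imported from~\cite{cui}.
Using the inequality twice gives the contraction, on a range of $\beta$ that contains the original one.
Using it once gives the Nash bound.
To our knowledge, the optimal contraction factor and the rate $1/N$ have not been stated for this model.

\section{Problem Formulation}

We use the model of~\cite{guan}.
There are $N$ agents, a finite state space $\S$, a finite action space $\A$, and times $t=0,\dots,H$.
The set of Markov policies $\pi=\{\pi_t(a|s)\}_{t=0}^H$ is denoted by $\Pi$.

\paragraph{Dynamics}
The agents evolve independently, with a common initial distribution $\nu$ and a common transition kernel $\T$.
Under a policy $\pi$, the trajectory $\omega=(s_0,a_0,\dots,s_H,a_H)$ of an agent has the law
\begin{equation}\label{eq:law}
P_\pi(\omega)=\nu(s_0)\prod_{t=0}^{H}\pi_t(a_t|s_t)\prod_{t=0}^{H-1}\T(s_{t+1}|s_t,a_t).
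\end{equation}
We write $\E_\pi$ for expectation under $P_\pi$.

\paragraph{Rewards}
At time $t$, agent $i$ earns
\begin{equation}\label{eq:reward}
\Theta_t\Big(\frac1N\sum_{k=1}^N L_t(s^i_t,a^i_t,s^k_t)\Big).
\end{equation}

\begin{assumption}\label{ass}
Every $\Theta_t:\mathbb{R}\to\mathbb{R}$ is $K_\Theta$-Lipschitz, and every $L_t:\S\times\A\times\S\to\mathbb{R}$ satisfies $|L_t|\le L_{\max}$.
\end{assumption}

The game enters our bounds only through the constant
\[
\kappa=(H+1)K_\Theta L_{\max}.
\]

\section{Mean Field Approximation}

A mean field flow is a sequence $\mu=\{\mu_t\}_{t=0}^H$ of distributions on $\S$.
The set $\M$ of all flows is convex, and it is compact in the total variation metric
\[
\dM(\mu,\mu')=\max_{t}\tfrac12\|\mu_t-\mu'_t\|_1 .
\]
A representative agent facing $\mu$ has the stage reward and the total reward
\begin{align*}
\R_{\mu,t}(s,a)&=\Theta_t\Big(\sum_{s'}L_t(s,a,s')\mu_t(s')\Big),\\
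G_\mu(\omega)&=\sum_{t=0}^H\R_{\mu,t}(s_t,a_t).
\end{align*}
By Assumption~\ref{ass}, replacing $\mu$ by $\mu'$ changes the $t$-th summand by at most $K_\Theta L_{\max}\|\mu_t-\mu'_t\|_1$. Hence
\begin{equation}\label{eq:G}
\|G_\mu-G_{\mu'}\|_\infty\le 2\kappa\,\dM(\mu,\mu').
\end{equation}

\section{Entropy-Regularized Mean Field Games}

Fix $\beta>0$ and a reference policy $\rho\in\Pi$ with positive entries.
The representative agent maximizes
\begin{equation}\label{eq:J}
J_\mu(\pi)=\E_\pi\Big[G_\mu-\frac1\beta\sum_{t=0}^H\log\frac{\pi_t(a_t|s_t)}{\rho_t(a_t|s_t)}\Big].
\end{equation}
In the $N$-agent game, $J^{i,N}(\pi,\pi')$ denotes the value of agent $i$ when it uses $\pi$ and everyone else uses $\pi'$.
This is the expected sum of the rewards~\eqref{eq:reward}, minus the same penalty as in~\eqref{eq:J}.

\subsection{Optimality Gap in the Regularized MDP}

The Boltzmann policy $\pi^\mu$ is defined by $V_{H+1}=0$ and the soft Bellman recursion\footnote{This is the recursion of~\cite{cui}. The display in~\cite{guan} has misprinted indices: its continuation value should be evaluated at state $s'$ and time $t+1$.}
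\begin{align}
Q_t(s,a)&=\R_{\mu,t}(s,a)+\sum_{s'}\T(s'|s,a)V_{t+1}(s'),\label{eq:Q}\\
V_t(s)&=\frac1\beta\log\sum_a\rho_t(a|s)\,e^{\beta Q_t(s,a)},\nonumber\\
\pi^\mu_t(a|s)&=\rho_t(a|s)\,e^{\beta(Q_t(s,a)-V_t(s))}.\label{eq:pi}
\end{align}
The equilibrium operator $\Gamma_\beta:\M\to\M$ sends $\mu$ to the flow generated by $\pi^\mu$.
That is, $\Gamma_\beta(\mu)_t$ is the law of $s_t$ under $P_{\pi^\mu}$.

\begin{definition}
A pair $(\pi^*,\mu^*)$ is an entropy-regularized mean-field equilibrium (ER-MFE) if $\mu^*=\Gamma_\beta(\mu^*)$ and $\pi^*=\pi^{\mu^*}$.
\end{definition}

For distributions $p,q$ on a finite set, let $\KL(p\|q)=\E_p\log(p/q)$.
We use Pinsker's inequality
\begin{equation}\label{eq:pinsker}
\KL(p\|q)\ge\tfrac12\|p-q\|_1^2,
\end{equation}
whose short proof is recalled in the appendix.
The next lemma shows that $\pi^\mu$ is optimal and that departing from it has a quadratic cost.

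\begin{lemma}\label{lem:gap}
For every $\mu\in\M$ and $\pi\in\Pi$,
\[
J_\mu(\pi^\mu)-J_\mu(\pi)\ge\frac1{2\beta}\|P_\pi-P_{\pi^\mu}\|_1^2 .
\]
\end{lemma}

\begin{proof}
Let $v_t=\E_\pi V_t(s_t)$ and $v_{H+1}=0$.
Evaluating all functions along the trajectory, and using first~\eqref{eq:pi} and then~\eqref{eq:Q}, we get
\[
\E_\pi\Big[\R_{\mu,t}-\frac1\beta\log\frac{\pi^\mu_t}{\rho_t}\Big]
=\E_\pi[\R_{\mu,t}-Q_t+V_t]=v_t-v_{t+1}.
\]
Sum over $t$ and subtract the result from~\eqref{eq:J}. This gives
\[
J_\mu(\pi)-v_0=-\frac1\beta\,\E_\pi\sum_{t=0}^H\log\frac{\pi_t}{\pi^\mu_t}
=-\frac1\beta\KL(P_\pi\|P_{\pi^\mu}),
\]
because the factors $\nu$ and $\T$ in~\eqref{eq:law} cancel in $P_\pi/P_{\pi^\mu}$.
The number $v_0=\sum_s\nu(s)V_0(s)$ does not depend on $\pi$, and the choice $\pi=\pi^\mu$ shows that it equals $J_\mu(\pi^\mu)$.
Now apply~\eqref{eq:pinsker}.
\end{proof}

\subsection{Convergence Analysis}

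\begin{theorem}\label{thm:con}
For every $\beta>0$ and all $\mu,\mu'\in\M$,
\[
\dM\big(\Gamma_\beta(\mu),\Gamma_\beta(\mu')\big)\le\beta\kappa\,\dM(\mu,\mu').
\]
In particular, if $\beta\kappa<1$, then $\Gamma_\beta$ is a contraction, there is exactly one ER-MFE, and the iterates of $\Gamma_\beta$ converge to its flow from any starting point.
\end{theorem}

\begin{proof}
Let $\pi=\pi^\mu$, $\pi'=\pi^{\mu'}$ and $x=\|P_\pi-P_{\pi'}\|_1$.
Apply Lemma~\ref{lem:gap} at $\mu$ and at $\mu'$, and add.
The entropy penalties cancel, so by~\eqref{eq:G},
\begin{align*}
\frac{x^2}{\beta}
&\le J_\mu(\pi)-J_\mu(\pi')+J_{\mu'}(\pi')-J_{\mu'}(\pi)\\
&=\sum_\omega\big(P_\pi(\omega)-P_{\pi'}(\omega)\big)\big(G_\mu(\omega)-G_{\mu'}(\omega)\big)\\
&\le 2\kappa x\,\dM(\mu,\mu').
\end{align*}
Thus $x/2\le\beta\kappa\,\dM(\mu,\mu')$.
Taking marginals does not increase the $\ell^1$ distance, so $\dM(\Gamma_\beta(\mu),\Gamma_\beta(\mu'))\le x/2$.
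The remaining claims follow from Banach's fixed-point theorem.
\end{proof}

We check that this contains~\cite[Theorem~1]{guan}, which asserts contraction for
\begin{equation}\label{eq:old}
\beta<\min\Big\{\beta_{\max},\ \frac{2\rho_{\min}^2}{\rho_{\max}^2|\A|(|\A|-1)}\cdot\frac1{K^{\KL}_QK_{\mathrm{prop}}}\Big\}.
\end{equation}
Here $\beta_{\max}>0$ is a parameter, $\rho_{\min}$ and $\rho_{\max}$ are the extreme entries of $\rho$, and $K_{\mathrm{prop}}=|\S|+\dots+|\S|^H$.
The constant $K^{\KL}_Q$ is the maximum of a finite sequence whose last term is $2K_\Theta L_{\max}$.
If $H=0$ or $|\A|=1$, then $\Gamma_\beta$ is constant.
Otherwise, the first fraction in~\eqref{eq:old} is at most $1$, and $K^{\KL}_QK_{\mathrm{prop}}\ge2HK_\Theta L_{\max}\ge\kappa$.
Hence~\eqref{eq:old} implies $\beta\kappa<1$.

\subsection{Error Bounds for a Finite Population}

Theorem~\ref{thm:con} makes $\Gamma_\beta$ continuous for every $\beta>0$, so an ER-MFE always exists by Brouwer's theorem.
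The next result needs no restriction on $\beta$.
The first term of its minimum gives~\cite[Theorem~2]{guan}, and the second improves the rate.

\begin{theorem}\label{thm:nash}
Let $(\pi^*,\mu^*)$ be an ER-MFE. For every $N\ge1$, every agent $i$ and every $\pi\in\Pi$,
\[
J^{i,N}(\pi,\pi^*)-J^{i,N}(\pi^*,\pi^*)\le\min\Big\{\frac{4\kappa}{\sqrt N},\ \frac{2\beta\kappa^2}{N}\Big\}.
\]
\end{theorem}

\begin{proof}
Fix a trajectory $\omega$ for agent $i$ and a time $t$.
The states $s^k_t$, $k\ne i$, are independent with law $\mu^*_t$, whatever $\omega$ and $\pi$ are.
Put
\[
Y_k=L_t(s^i_t,a^i_t,s^k_t)-\sum_{s'}L_t(s^i_t,a^i_t,s')\mu^*_t(s').
\]
Then $Y_i$ is a constant with $|Y_i|\le2L_{\max}$.
The other $Y_k$ are independent and centered, with variance at most $L_{\max}^2$. Therefore
\[
\E\Big[\Big(\frac1N\sum_{k=1}^NY_k\Big)^2\Big]\le\frac{4+(N-1)}{N^2}L_{\max}^2\le\frac{4L_{\max}^2}{N}.
\]
By Assumption~\ref{ass} and the Cauchy--Schwarz inequality, the average of~\eqref{eq:reward} over the other agents lies within $2K_\Theta L_{\max}/\sqrt N$ of $\R_{\mu^*,t}(s^i_t,a^i_t)$.
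Let $g(\omega)$ be the sum over $t$ of these signed differences.
The function $g$ does not depend on $\pi$, and
\[
J^{i,N}(\pi,\pi^*)=J_{\mu^*}(\pi)+\E_\pi g,\qquad\|g\|_\infty\le\delta:=\frac{2\kappa}{\sqrt N}.
\]
With $x=\|P_\pi-P_{\pi^*}\|_1$, Lemma~\ref{lem:gap} now yields
\[
J^{i,N}(\pi,\pi^*)-J^{i,N}(\pi^*,\pi^*)\le\delta x-\frac{x^2}{2\beta}.
\]
The right side is at most $2\delta$ because $x\le2$, and at most $\beta\delta^2/2$ by maximizing over $x$.
\end{proof}

\section{Examples}

The following two games show that the bounds are tight.
They play no part in the proofs above.
In both, $\rho$ is uniform and $K_\Theta=L_{\max}=1$.

\paragraph{The contraction factor}
Let $H\ge1$, $\S=\{-1,0,1\}$ and $\A=\{-1,1\}$.
All agents start at $0$, where action $a$ leads to state $a$, and the states $\pm1$ are absorbing.
Take $\Theta_t(x)=x$, $L_0(s,a,s')=as'$, and $L_t(s,a,s')=ss'$ for $t\ge1$.
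If $\mu_t$ has mean $m_t$, then $Q_0(0,a)=a\sum_tm_t$.
So at every positive time, $\Gamma_\beta(\mu)$ is supported on $\{\pm1\}$ and has mean $\tanh(\beta\sum_tm_t)$.

Consider the two constant flows on $\{\pm1\}$ with means $m>0$ and $0$.
They are at distance $m/2$, and their images are at distance $\tanh(\beta\kappa m)/2$.
The ratio tends to $\beta\kappa$ as $m\to0$.
In this game, therefore, $\Gamma_\beta$ is a contraction on $\M$ if and only if $\beta\kappa<1$.\footnote{If one restricts $\M$ to flows with $\mu_0=\nu$, then $H$ replaces $H+1$ both in Theorem~\ref{thm:con} and in this example.}
Its equilibria correspond to the solutions of $m=\tanh(\beta Hm)$, so uniqueness also fails once $\beta H>1$.

\paragraph{The Nash error}
Let $H=0$, $\S=\{-1,1\}$ with $\nu$ uniform, and $\A=\{0,1\}$.
Take $L_0(s,a,s')=as'$ and $\Theta_0(x)=|x|$.
The mean-field reward at equilibrium is zero, so $\pi^*=\rho$.
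Among $N$ agents, action $0$ earns nothing and action $1$ earns $c_N=\E|X|$ on average, where $X=N^{-1}\sum_ks^k_0$.
Since $\E X^2=1/N$ and $\E X^4\le3/N^2$, H\"older's inequality gives $1/\sqrt{3N}\le c_N\le1/\sqrt N$.
An agent that plays $a$ with probability proportional to $e^{\beta ac_N}$ gains
\[
\frac1\beta\log\frac{1+e^{\beta c_N}}{2}-\frac{c_N}{2}=\frac1\beta\log\cosh\frac{\beta c_N}{2}.
\]
This lies between two absolute constant multiples of $\min\{1/\sqrt N,\beta/N\}$.
Both terms in Theorem~\ref{thm:nash} thus have the right order.

\section{Conclusion}

A policy that departs from the Boltzmann policy loses an amount at least quadratic in the distance between their trajectory laws.
This fact gives both theorems of~\cite{guan}, with the optimal contraction factor and the optimal order of the Nash error.
The argument relies on the decoupled dynamics of that model, which make $P_\pi$ independent of the flow.
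It does not cover the population-dependent transitions allowed in~\cite{cui,abs,ab}, and extending it to them is a natural next step.

\section*{Appendix}

\begin{proof}[Proof of Pinsker's inequality~\eqref{eq:pinsker}]
The argument is standard.
We may assume that $\KL(p\|q)$ is finite.
Let $f=\operatorname{sign}(p-q)$ and $\phi(\lambda)=\log\E_qe^{\lambda f}$.
Then $\phi''(\lambda)$ is the variance of $f$ under the distribution proportional to $qe^{\lambda f}$, so $\phi''\le1$.
By Jensen's inequality and Taylor's formula,
\begin{align*}
\lambda\E_pf-\KL(p\|q)&=\E_p\log\frac{qe^{\lambda f}}{p}\\
&\le\phi(\lambda)\le\lambda\E_qf+\frac{\lambda^2}{2}.
\end{align*}
Take $\lambda=\E_pf-\E_qf=\|p-q\|_1$.
\end{proof}

\end{document}
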